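\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\eps}{\varepsilon}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\stp}{\mathit{stop}}

\begin{document}
\title{When Admissibility Costs No Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study two-player games on finite graphs, and ask when Player~1 has, in
every game, a deterministic admissible strategy that is positional or uses a
prescribed finite memory of the colors seen. For win/lose goals we give a
necessary and sufficient condition, with no assumption on the goal.

This condition comes from a theorem on payoffs with values in any linear
order. In games that may have uncolored states, a memory that suffices for
worst-case optimal play suffices for admissible play exactly when a certain
finite obstruction is absent. If bad outcomes always have ultimately periodic
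witnesses, this amounts to two kinds of conditions on words. For
$\omega$-regular payoffs given by deterministic parity automata, it follows
that one can decide in polynomial time whether all such games have positional
admissible strategies.
\end{abstract}

\section{Introduction}

A controller obtained by solving a game on a graph is tuned to the worst
behavior of its environment, and may waste the chances offered by a milder one.
Admissibility rules out such waste: a strategy is \emph{admissible} if no other
strategy does at least as well against every opponent and better against some.
Since controllers have to be implemented, it matters whether this requirement
makes them larger. In this paper we determine when it does.

\subsubsection{Admissible strategies.}
Berwanger~\cite{Ber07} began the study of admissibility in infinite games.
Faella~\cite{Fae08} described the admissible strategies for win/lose goals, and
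deduced that a goal which is positional and prefix-independent has positional
admissible strategies. He showed that positionality alone is not enough, and
asked for a characterization. The closest earlier result is in the conference
version~\cite{Fae09}, which we quote from memory. It characterizes these goals
among those that are positional for \emph{both} players, by strengthening the
monotonicity condition of Gimbert and Zielonka~\cite{GZ05}.

With three or more payoff values, an admissible strategy need not be worst-case
optimal, and a dominated strategy need not be dominated by an admissible
one~\cite{BPRS16,BJPRV18}. Brenguier, P\'erez, Raskin and Sankur~\cite{BPRS16}
prove that admissible strategies exist when the worst-case and cooperative
values are attained, and describe them through the values of histories. We know
of no earlier characterization of the payoffs for which they can be chosen
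positional.

\subsubsection{Memory.}
We measure memory by \emph{skeletons}~\cite{BLORV20}, that is, finite automata
that read colors. The one-state skeleton gives positional strategies. Our
results are the following.
\begin{itemize}
\item For every payoff, a skeleton that suffices for worst-case optimal play
suffices for admissible play if and only if there is no \emph{snare}, a finite
graph labeled with ultimately periodic words. A variant tells, with no
hypothesis, when one strategy can be both optimal and admissible
(Theorem~\ref{thm-main}).
\item For every goal, a skeleton suffices for admissible play if and only if it
suffices for winning and one pattern of four words is absent
(Theorem~\ref{thm-goals}). Nothing is assumed about Player~2. This answers the
question of~\cite{Fae08} for all goals.
\item For \emph{periodic} payoffs, where bad outcomes have ultimately periodic
witnesses, the absence of snares can be replaced by conditions on words
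(Theorem~\ref{thm-words}).
\item For $\omega$-regular payoffs and positional strategies, the hypothesis on
optimal play is itself necessary. The resulting characterization can be checked
in polynomial time on deterministic parity automata
(Theorem~\ref{thm-regular}).
\end{itemize}
We allow uncolored states. Theorem~\ref{thm-goals} is also proved for the fully
colored games of~\cite{Fae08}, and so are the sufficiency halves of
Theorems~\ref{thm-main} and~\ref{thm-words}.

Two ideas come from~\cite{Fae08}: attaching a history to a game as a chain of
new states, and pruning a game before playing cooperatively in it. The new
ingredient is the rule that says which edges survive the pruning. Snares
generalize the ``Help-me?'' game of~\cite{BPRS16,BJPRV18}.

\section{Definitions}

Fix a nonempty set $\Gamma$ of colors, and let $\eps$ be the empty word. A
\emph{graph} is a finite directed graph in which every state has a successor,
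with a coloring $C$ of the states by elements of $\Gamma\cup\{\eps\}$. Every
cycle must contain a state with a color in $\Gamma$, so each infinite path $\pi$
spells a word $C(\pi)\in\Gamma^\omega$. A \emph{game} is a graph whose states are
divided between Player~1 and Player~2. It is \emph{solitaire} if Player~1 owns
all states. The \emph{general model} consists of all games, and the \emph{fully
colored model} of those that do not use $\eps$. Statements refer to the general
model unless we say otherwise.

A \emph{payoff} is a function $f:\Gamma^\omega\to D$, where $D$ is linearly
ordered. Player~1 prefers larger values. A \emph{goal} $F\subseteq\Gamma^\omega$
is identified with its indicator function. For a \emph{prefix} $x\in\Gamma^*$, we
write $u\preceq_x v$ if $f(xu)\le f(xv)$, and $u\prec_x v$ if $f(xu)<f(xv)$.

A \emph{lasso} is an ultimately periodic infinite word. A \emph{tail} for a lasso
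$v$ is a finite set of new states, with one successor each, that spells $v$ from
its first state. A \emph{chain} for a prefix $x$ into a state $s$ is a path of
new states, with one successor each, that spells $x$ and then enters $s$. If
$x=\eps$, the start of the chain is $s$ itself.

\subsubsection{Strategies.}
A strategy of a player chooses a successor for each finite path that ends in a
state of that player. We write $\sigma$ for strategies of Player~1 and $\tau$ for
those of Player~2. The set $\Out(\rho,\sigma)$ of \emph{outcomes} of $\sigma$
from $\rho$ contains the infinite paths that start with $\rho$ and follow
$\sigma$ afterwards. When a path is written $\rho s$, with $s$ a state, $\rho$
may be empty.

\subsubsection{Dominance.}
We say that $\sigma'$ \emph{dominates} $\sigma$ if, for every initial state and
every $\tau$, the payoff of $\sigma'$ against $\tau$ is at least that of
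$\sigma$, and it is larger for some initial state and some $\tau$. A strategy is
\emph{admissible} if no strategy, with any amount of memory, dominates it.

\subsubsection{Skeletons.}
A \emph{skeleton} is an equivalence $\equiv$ on $\Gamma^*$ with finitely many
classes, such that $x\equiv y$ implies $xc\equiv yc$ for all $c\in\Gamma$. The
class of $x$ is $[x]$. A strategy is \emph{$\equiv$-based} if its move after
$\rho s$ is a function of $s$ and $[C(\rho)]$. If there is only one class, these
are the \emph{positional} strategies.

\subsection{Good Strategies}

Let $x$ be a prefix, $s$ a state and $t\in D$.
\begin{itemize}
\item $\sigma$ \emph{secures} $t$ at $(x,s)$ if $f(xC(\pi))\ge t$ for all
$\pi\in\Out(s,\sigma)$.
\item $\sigma$ \emph{improves on} $t$ at $(x,s)$ if, in addition, at least one of
these inequalities is strict.
\item $\sigma$ is \emph{optimal at} $(x,s)$ if it secures there every value that
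some strategy secures there.
\item $\sigma$ is \emph{optimal} if it is optimal at $(\eps,s)$ for all $s$.
\end{itemize}
Thus optimality always refers to the worst case, and not to a random opponent as
in~\cite{Fae08}. For a goal, the optimal strategies are the winning ones.

A skeleton \emph{suffices for optimal play} in a model if every game of the model
has an optimal $\equiv$-based strategy. Sufficing for \emph{admissible play} is
defined in the same way. For \emph{optimal admissible play}, a single strategy
must have both properties. A payoff is \emph{positional} if the one-class
skeleton suffices for optimal play. From now on, $f$ and $\equiv$ are fixed.

\section{Comparing Optimal and Admissible Play}

In this section we identify the only obstacle to passing from optimal to
admissible strategies. We begin with a test for dominance. It is a form of the
characterizations in~\cite{Fae08,BPRS16}, and we include its proof because we
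make no assumption on the payoff.

\begin{lemma}\label{lem-dom}
A strategy $\sigma$ is dominated if and only if there are a finite path $\rho$
that follows $\sigma$ and a strategy $\sigma'$ such that
$f(C(\pi))\le f(C(\pi'))$ for all $\pi\in\Out(\rho,\sigma)$ and
$\pi'\in\Out(\rho,\sigma')$, with strict inequality for some pair.
\end{lemma}
\begin{proof}
Let $\sigma'$ dominate $\sigma$. Take an initial state and a $\tau$ for which
$\sigma'$ does strictly better, and let $\rho$ be the longest common prefix of
the two plays. These plays form a strict pair. At $\rho$ it is the turn of
Player~1, and $\sigma(\rho)\ne\sigma'(\rho)$. Hence any
$\pi\in\Out(\rho,\sigma)$ and $\pi'\in\Out(\rho,\sigma')$ arise against one and
the same strategy of Player~2, so $f(C(\pi))\le f(C(\pi'))$.

Conversely, let $\sigma''$ play as $\sigma'$ on $\rho$ and its extensions, and as
$\sigma$ elsewhere. Against any opponent, the plays of $\sigma$ and $\sigma''$
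either coincide or both start with $\rho$. So $\sigma''$ never does worse. Take a
strict pair $\pi,\pi'$. Let $\tau$ produce $\pi$ against $\sigma$, and let
$\tau'$ produce $\pi'$ against $\sigma''$. Suppose that $\sigma$ and $\sigma''$
tie against both. Then, from $\rho$, $\sigma$ has an outcome of value
$f(C(\pi'))$ and $\sigma'$ has one of the smaller value $f(C(\pi))$, contrary to
the hypothesis. So $\sigma''$ dominates $\sigma$.
\qed
\end{proof}
Taking $\rho$ to be a single state, we see that admissible strategies are optimal
in two cases: when the payoff is a goal, and when the game is solitaire.

\subsection{Snares}

Consider a graph $H$ with some \emph{marked} states. Each marked state $h$
carries a prefix $x_h$ and two lassos $v_h$ and $w_h$. We think of $v_h$ as an
exit that Player~1 may take just before $h$, and of $w_h$ as a gift that Player~2
may offer if the exit is declined. For an infinite path $\pi$, let
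$\stp(\pi)=C(\rho)v_h$, where $\rho h$ is the shortest prefix of $\pi$ that ends
in a marked state. If there is no such prefix, let $\stp(\pi)=C(\pi)$.

\begin{definition}
Such a graph, with a root state $r$, a prefix $y$ and a value $t$, is a
\emph{weak snare} if the following hold.
\begin{description}
\item[(S1)] For each marked $h$ we have $v_h\prec_{x_h}w_h$, and
$v_h\preceq_{x_h}C(h)\,\stp(\pi)$ for every infinite path $h\pi$.
\item[(S2)] $yC(\rho)\equiv x_h$ for every path $\rho h$ from $r$ with $h$ marked.
\item[(S3)] $f(y\,\stp(\pi))\ge t$ for every infinite path $\pi$ from $r$, but
$f(yC(\pi))<t$ for at least one of them.
\end{description}
It is a \emph{snare} if moreover:
\begin{description}
\item[(S4)] $f(yC(\pi))\le t$ for every infinite path $\pi$ from $r$, and
$f(yC(\rho)w_h)\le t$ for every path $\rho h$ from $r$ with $h$ marked.
\end{description}
\end{definition}
Informally, each exit must be declined after some prefix. The memory cannot tell
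that prefix from the ones that arise after $y$, where declining all exits is a
mistake.

\begin{lemma}\label{lem-nec}
If there is a weak snare, $\equiv$ does not suffice for optimal admissible play.
If there is a snare, $\equiv$ does not suffice for admissible play.
\end{lemma}
\begin{proof}
Give all states of $H$ to Player~2. For each marked $h$, add uncolored states
$h^1$ of Player~1 and $h^2$ of Player~2, and redirect to $h^1$ the edges of $H$
that enter $h$. From $h^1$, Player~1 either \emph{exits} to a tail for $v_h$ or
\emph{continues} to $h^2$. From $h^2$, Player~2 moves to a tail for $w_h$ or to
$h$. Add a chain for $x_h$ into each $h^1$. Finally, add a chain for $y$ into
$r$, or into $r^1$ if $r$ is marked.

Let $\sigma$ be admissible and $\equiv$-based. By (S1), the strategy that
continues once and exits at the next occasion improves on $f(x_hv_h)$ at
$(x_h,h^1)$. By Lemma~\ref{lem-dom}, $\sigma$ therefore continues at $h^1$ after
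the chain for $x_h$. By (S2), it never exits when the game starts with the chain
for $y$. Its outcomes from there spell exactly the words $yC(\pi)$ and
$yC(\rho)w_h$ listed in (S4).

By (S3), the strategy that always exits secures $t$ from the start of that chain,
and $\sigma$ does not. So $\sigma$ is not optimal. Under (S4), no outcome of
$\sigma$ from there exceeds $t$, and Lemma~\ref{lem-dom} contradicts the
admissibility of $\sigma$.
\qed
\end{proof}

\subsection{Building Admissible Strategies}

We now work in either of the two models. Until Theorem~\ref{thm-main}, we assume
that $\equiv$ suffices for optimal play in that model.

Let $G$ be a game of the model. Its product $P$ with the skeleton has a state
$(s,[x])$ for each state $s$ and each class $[x]$, with the owner and color of
$s$. Each edge $s\to s'$ gives edges $(s,[x])\to(s',[xC(s)])$. The paths from $s$
in $G$ correspond one-to-one to the paths from $(s,[x])$ in $P$. A positional
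strategy of $P$ induces a $\equiv$-based strategy of $G$.

We say that $x$ \emph{fits} the states $(s,[x])$. If $x$ fits $a$ and $\rho b$ is
a path from $a$, then $xC(\rho)$ fits $b$. The next lemma adapts the argument for
subgame perfect strategies in~\cite{Fae08}.

\begin{lemma}\label{lem-unif}
Let $P'$ be a game obtained from $P$ by deleting edges and changing owners. Then
$P'$ has a positional strategy that is optimal at $(x,a)$ whenever $x$ fits $a$.
\end{lemma}
\begin{proof}
Otherwise, choose for each of the finitely many positional strategies a fitting
pair $(x,a)$ at which it is not optimal, and add a chain for $x$ into $a$. The
enlarged game is in the model, so it has an optimal $\equiv$-based strategy
$\mu$. Let $\sigma$ make at each state $(s,q)$ the move that $\mu$ makes at that
state with class $q$. On plays from the start of an added chain, the colors seen
before a state of $P'$ always fit it, so $\sigma$ and $\mu$ agree. Hence the
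positional strategy $\sigma$ is optimal at every chosen pair, including its own.
This is a contradiction.
\qed
\end{proof}

\subsubsection{The construction.}
The \emph{graph of} a positional strategy is obtained by deleting the edges of
Player~1 that it does not use. We apply Lemma~\ref{lem-unif} three times.
\begin{enumerate}
\item Apply it to $P$, obtaining a strategy $\sigma_0$.
\item Apply it to the graph of $\sigma_0$, with all states given to Player~1. Let
$v_a$ be the lasso spelled from $a$ by the resulting strategy. For every $x$ that
fits $a$, it is $\preceq_x$-greatest among the words spelled by outcomes of
$\sigma_0$ from $a$.
\item Call an edge $a\to b$ of Player~1 \emph{tempting} if, for some $x$ that fits
$a$, some strategy of $P$ whose first move from $a$ is $b$ improves on $f(xv_a)$
at $(x,a)$. Let $P^*$ keep the edges of Player~2, the edges of $\sigma_0$ and the
tempting edges.
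\item Apply the lemma to $P^*$, with all states given to Player~1. Let $w_a$ be
the lasso spelled from $a$ by the resulting strategy, and let $\sigma^*$ be the
restriction of that strategy to the original states of Player~1.
\end{enumerate}
Thus $w_a$ is spelled by an outcome of $\sigma^*$. For every $x$ that fits $a$,
it is $\preceq_x$-greatest among the words spelled in $P^*$ from $a$. The
following lemma shows that the pruning keeps enough edges.

\begin{lemma}\label{lem-key}
If $x$ fits $a$ and some strategy of $P$ improves on $f(xv_a)$ at $(x,a)$, then
$v_a\prec_x w_a$.
\end{lemma}
\begin{proof}
Let $\sigma'$ improve on $t=f(xv_a)$, and let $\pi\in\Out(a,\sigma')$ satisfy
$f(xC(\pi))>t$. Suppose that $f(xw_a)\le t$. Then $\pi$ is not a path of $P^*$.
Write $\pi=\rho\,b\,b'\cdots$, where $b\to b'$ is its first edge outside $P^*$.
The state $b$ belongs to Player~1, and $x'=xC(\rho)$ fits it.

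The continuation of $\sigma'$ after $\rho$ moves to $b'$ and improves on $t$ at
$(x',b)$. So $\sigma_0$ secures $t$ at $(x',b)$, and $f(x'v_b)\ge t$. On the other
hand, $C(\rho)v_b$ is spelled by a path of $P^*$ from $a$, so
$f(x'v_b)\le f(xw_a)\le t$. Hence $f(x'v_b)=t$ and the edge $b\to b'$ is tempting,
a contradiction.
\qed
\end{proof}

\begin{lemma}\label{lem-suff}
If the strategy of $G$ induced by $\sigma^*$ is not optimal, there is a weak
snare. If it is not admissible, there is a snare. In both cases, $H$ is a subgraph
of $P$, each marked state $h$ has one successor in $H$, $v_h$ begins with $C(h)$,
and $w_h$ is spelled by a path of $H$ from $h$.
\end{lemma}
\begin{proof}
Let $H$ be the graph of $\sigma^*$. Mark the states $h$ of Player~1 where
$\sigma^*(h)\ne\sigma_0(h)$. For such a state the edge $h\to\sigma^*(h)$ is
tempting, and we let $x_h$ be a prefix that witnesses this. The lassos $v_h$ and
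$w_h$ are those of the construction, so the last sentence of the lemma holds.
Observe that, for every infinite path $\pi$ of $H$, the word $\stp(\pi)$ is spelled
by an outcome of $\sigma_0$ from the first state of $\pi$.

We check (S1). Lemma~\ref{lem-key} gives $v_h\prec_{x_h}w_h$. Since the edge is
tempting, some strategy secures $f(x_hv_h)$ at $(x_hC(h),\sigma^*(h))$. So does
$\sigma_0$, and the observation gives the rest of (S1). Condition (S2) holds for
any root $r$ and any $y$ that fits $r$, because $yC(\rho)$ and $x_h$ both fit $h$.

Suppose that the induced strategy fails to secure at $(\eps,s)$ a value $t$ that
can be secured there. Take $y=\eps$ and $r=(s,[\eps])$. Then $\sigma_0$ secures $t$
at $(y,r)$ and $\sigma^*$ does not, which gives (S3).

Suppose instead that the induced strategy is dominated. Take a path $\rho s$ from
Lemma~\ref{lem-dom}, and let $y=C(\rho)$ and $r=(s,[y])$. We evaluate outcomes from
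$r$ after the prefix $y$. There is a strategy $\sigma'$ of $P$ whose outcomes are
all at least as good as all those of $\sigma^*$, with one strict pair. The best
value of an outcome of $\sigma^*$ is $t=f(yw_r)$. Thus $\sigma'$ secures $t$ at
$(y,r)$, and so does $\sigma_0$. Hence $t\le f(yv_r)\le f(yw_r)=t$.

By Lemma~\ref{lem-key}, $\sigma'$ does not improve on $t$, so all its outcomes
have value $t$. The strict pair then provides an outcome of $\sigma^*$ of value
below $t$. Together with the observation, this gives (S3). Finally, the words
$C(\pi)$ and $C(\rho)w_h$ of (S4) are spelled in $P^*$ from $r$, so their values
after $y$ are at most $f(yw_r)=t$.
\qed
\end{proof}
Lemmas~\ref{lem-nec} and~\ref{lem-suff} together prove our main theorem.

\begin{theorem}\label{thm-main}
Let $f$ be any payoff and $\equiv$ any skeleton.
\begin{enumerate}
\item If $\equiv$ suffices for optimal play, then it suffices for admissible play
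if and only if there is no snare.
\item The skeleton $\equiv$ suffices for optimal admissible play if and only if it
suffices for optimal play and there is no weak snare.
\end{enumerate}
Both ``if'' parts also hold in the fully colored model.
\end{theorem}

\section{Memory for Goals and Payoffs}

In this section we turn snares into conditions on words, for three classes of
payoffs.

\subsection{Goals}

For goals, only the first marked state on a bad path matters.

\begin{lemma}\label{lem-first}
Every snare has a marked state $h$, a prefix $y'\equiv x_h$ and a word $u$ spelled
in $H$ from $h$, such that $v_h\prec_{x_h}w_h$, $w_h\preceq_{y'}v_h$ and
$u\prec_{y'}v_h$.
\end{lemma}
\begin{proof}
Take a path $\pi$ from $r$ with $f(yC(\pi))<t$. By (S3) it meets a marked state.
Let $\rho h$ be its shortest prefix that ends in one. Put $y'=yC(\rho)$, and let
$u$ be spelled by the rest of $\pi$, from $h$ on. By (S3) and (S4),
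$f(y'u)<t\le f(y'v_h)$ and $f(y'w_h)\le t$. The other claims are in (S1) and (S2).
\qed
\end{proof}

\begin{theorem}\label{thm-goals}
Let $F$ be any goal. In the fully colored model, $\equiv$ suffices for admissible
play if and only if it suffices for winning and there are no prefixes $x\equiv y$,
colors $c,d$, lassos $v,w$ and infinite word $u$ with finitely many colors such
that
\begin{equation}\label{eq-pattern}
xcv\notin F,\qquad ycv\in F,\qquad xcdw\in F,\qquad ycdu\notin F.
\end{equation}
In the general model the same holds with $c=d=\eps$.
\end{theorem}
\begin{proof}
For the ``only if'' part, recall that admissible strategies are winning.
Given~\eqref{eq-pattern}, take a state $s$ of Player~1 colored $c$, with chains for
$x$ and for $y$ into it. One successor of $s$ starts a tail for $v$. The other is a
state $s'$ of Player~2 colored $d$. From $s'$, Player~2 may enter a tail for $w$,
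or any state of a complete graph with loops, which she owns and which has one
state for each color of $u$.

After $x$, the tail for $v$ loses, while $s'$ may win. After $y$, the tail for $v$
wins, while $s'$ may lose. By Lemma~\ref{lem-dom}, an admissible strategy moves to
$s'$ after $x$ and to the tail after $y$. So it is not $\equiv$-based.

For the ``if'' part, suppose that some game has no admissible $\equiv$-based
strategy. Apply Lemma~\ref{lem-first} to the snare of Lemma~\ref{lem-suff}. We get
$x_hv_h\notin F$, $y'v_h\in F$, $x_hw_h\in F$ and $y'u\notin F$, which is the
pattern for the general model. In the fully colored model, let $c$ and $d$ be the
colors of $h$ and of its only successor in $H$. Then $v_h$ begins with $c$, and both
$w_h$ and $u$ begin with $cd$, which gives~\eqref{eq-pattern}.
\qed
\end{proof}
For a prefix-independent goal, the first two conditions in~\eqref{eq-pattern}
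contradict each other. So the theorem of~\cite{Fae08} on positional admissible
strategies is a special case. We can also tell when some finite memory is enough.
Let $L_x$ be the set of lassos $v$ with $xv\in F$.

\begin{corollary}
For a goal, some skeleton suffices for admissible play if and only if some skeleton
suffices for winning and there are finitely many distinct sets $L_x$.
\end{corollary}
\begin{proof}
Let $\equiv$ suffice for admissible play. If $x\equiv y$, and neither $L_x$ nor
$L_y$ is empty or contains all lassos, then Theorem~\ref{thm-goals} gives
$L_y\subseteq L_x$, and by symmetry $L_x=L_y$. So there are finitely many sets.
Conversely, the relation $L_x=L_y$ is then a skeleton. Its intersection with a
skeleton that suffices for winning still suffices for winning, and it excludes the
pattern.
\qed
\end{proof}

\subsection{Periodic Payoffs}

A payoff is \emph{periodic} if, for every graph, state $r$, prefix $y$ and value
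$t$, whenever some infinite path $\pi$ from $r$ has $f(yC(\pi))<t$, some ultimately
periodic path from $r$ does too. This holds if the sets
$F_t=\{u\mid f(u)\ge t\}$ are $\omega$-regular. It also holds if they are all
closed in the product topology, since then a finite prefix of $\pi$ already forces
a value below $t$. In the latter case we call $f$ \emph{closed}.

Consider the following conditions, in which $u,v,w,v_i,w_i$ range over lassos.
\begin{description}
\item[(N)] Let $x\equiv y$. If $v\preceq_x u$, $v\prec_x w$ and
$\langle w\preceq_y v\rangle$, then $v\preceq_y u$.
\item[(R$_n$)] Let $z_0,\dots,z_{n-1}$ be finite words such that
$z=z_0\cdots z_{n-1}$ is nonempty, and let $yz\equiv y$. Put
$p_i=z_0\cdots z_{i-1}$, and let $x_i\equiv yp_i$ and $v_n=v_0$. If
\[
v_i\preceq_{x_i}z_iv_{i+1},\qquad v_i\prec_{x_i}w_i,\qquad
\langle p_iw_i\preceq_y v_0\rangle
\]
for all $i<n$, then $v_0\preceq_y z^\omega$.
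\end{description}
The stronger conditions (N$^+$) and (R$_n^+$) are obtained by dropping the premises
in angle brackets. Condition (N) concerns an exit that is declined once, and (R$_n$)
concerns a ring of $n$ exits that are declined forever.

\begin{theorem}\label{thm-words}
Let $f$ be periodic and let $\equiv$ suffice for optimal play.
\begin{enumerate}
\item The skeleton suffices for admissible play if and only if {\rm(N)} holds and
{\rm(R$_n$)} holds for all $n\ge1$. If $D$ is well-ordered, {\rm(N)} and
{\rm(R$_1$)} are enough. If $f$ is closed, {\rm(N)} is enough.
\item It suffices for optimal admissible play if and only if {\rm(N$^+$)} and
{\rm(R$_1^+$)} hold. If $f$ is closed, {\rm(N$^+$)} is enough.
\end{enumerate}
The conditions are also sufficient in the fully colored model.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm-main}, it is enough to turn violations into snares and back.

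Suppose that (N$^+$) fails. Take an uncolored marked root carrying $x,v,w$,
followed by a tail for $u$, and let $t=f(yv)$. This is a weak snare. If the
bracketed premise holds, it is a snare.

Suppose that (R$_n^+$) fails. Take a cycle through uncolored marked states
$h_0,\dots,h_{n-1}$, where $h_i$ carries $x_i,v_i,w_i$ and is followed by unmarked
states spelling $z_i$. With root $h_0$ and $t=f(yv_0)$, this is a weak snare.
Assume that the bracketed premises hold too. To obtain (S4), we need
$f(yz^kp_iw_i)\le t$ for all $k$ and $i$. Consider the solitaire game in which a
chain for $y$ enters an uncolored state, where one chooses between a cycle spelling
$z$ and a tail for $p_iw_i$. As $yz^k\equiv y$, a $\equiv$-based strategy that
starts with the chain takes the tail at once or never. One such strategy is optimal,
so
\[
f(yz^kp_iw_i)\le\max\{f(yp_iw_i),\,f(yz^\omega)\}\le t .
\]
This proves that the conditions are necessary.

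For sufficiency, suppose that there is a snare and (N) holds, or that there is a
weak snare and (N$^+$) holds. Take an ultimately periodic path $\pi$ from the root
with $f(yC(\pi))<t$. Number its visits to marked states $0,1,\dots$; by (S3) there
is at least one. Let $x_j,v_j,w_j$ be the data at visit $j$. Let $y_j$ be $y$
followed by the colors before that visit, so that $y_j\equiv x_j$. If there is a
next visit, write $y_{j+1}=y_jz_j$.

We claim that there are infinitely many visits, and that
\begin{equation}\label{eq-inv}
f(y_jv_j)\ge t\quad\text{for all } j.
\end{equation}
For $j=0$ the inequality is part of (S3). Assume it for $j$. Let $u=z_jv_{j+1}$ if
there is a next visit. Otherwise, let $u$ be the lasso with $y_ju=yC(\pi)$. By
(S1), $v_j\preceq_{x_j}u$ and $v_j\prec_{x_j}w_j$. In the case of a snare, (S4)
also gives $w_j\preceq_{y_j}v_j$. So (N) or (N$^+$) yields $f(y_ju)\ge t$. This
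excludes $y_ju=yC(\pi)$, and proves the inequality for $j+1$.

The words $y_jv_j$ converge to $yC(\pi)$. If $f$ is closed, \eqref{eq-inv} is
therefore already a contradiction.

In general, discard finitely many visits and renumber, so that visit $0$ lies in the
periodic part of $\pi$. Let a period contain $n$ visits, and put
$z=z_0\cdots z_{n-1}$ and $p_i=z_0\cdots z_{i-1}$. Then $z$ is nonempty, $v_n=v_0$,
$y_0z\equiv x_0\equiv y_0$, and
\[
f(y_0z^\omega)<t\le f(y_0z^kv_0)\quad\text{for all }k\ge0 .
\]
In the case of a snare, (S4) gives $f(y_0p_iw_i)\le t$, so (R$_n$) fails. If $D$ is
well-ordered, there is a least $k$ with $z^kv_0\preceq_{x_0}z^{k+1}v_0$. The lasso
$v=z^kv_0$ satisfies
\begin{equation}\label{eq-one}
v\preceq_{x_0}zv,\qquad v\preceq_{x_0}v_0\prec_{x_0}w_0,\qquad
f(y_0w_0)\le t\le f(y_0v).
\end{equation}
So (R$_1$) fails.

In the case of a weak snare, note that $x_0p_i\equiv y_i\equiv x_i$. Hence (N$^+$)
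gives $f(x_0p_iv_i)\le f(x_0p_iz_iv_{i+1})$ for all $i<n$. Chaining these
inequalities, we get $v_0\preceq_{x_0}zv_0$. So (R$_1^+$) fails.
\qed
\end{proof}

\begin{example}
Let the colors be integers. The \emph{energy} payoff
$e(u)=\inf_{n\ge0}(u_0+\dots+u_{n-1})$ is minus the least initial credit that $u$
needs. It is closed, and it is well known to be positional in fully colored games
(see~\cite{BFLMS08}). We have $e(xu)=\min\{m_x,\,s_x+e(u)\}$, where $s_x$ is the sum
of $x$ and $m_x$ is its least prefix sum. If $v\prec_x w$, then $e(xv)<m_x$, so
$v\preceq_x u$ forces $e(v)\le e(u)$. Thus (N$^+$) holds, and every fully colored
energy game has a positional strategy that is both optimal and admissible.

In contrast, no skeleton suffices for admissible play with the goal
$\{u\mid e(u)\ge0\}$, in either model. Indeed, any skeleton has $1^i\equiv1^j$ for
some $i<j$. Then~\eqref{eq-pattern} holds with $x=1^i$, $y=1^j$,
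$v=(-1)^j0^\omega$, $w=0^\omega$ and $u=(-1)^\omega$, both for $c=d=0$ and for
$c=d=\eps$.
\end{example}

\begin{example}
Condition (N) alone is not enough in general. Let $\Gamma=\{0,1\}$, and let $f(u)$
be the number of $1$'s in $u$, capped at $2$.

This payoff is positional. Let $T$ be the set of states colored $1$, and $A$ its
attractor for Player~1. Let $T'$ contain the states of $T$ from which he can force
the next state into $A$, and let $A'$ be the attractor of $T'$. Values $1$ and $2$
can be secured only from $A$ and $A'$, respectively. He secures them by attracting
to $T'$ in $A'\setminus T'$, moving into $A$ from $T'$, and attracting to $T$ in
$A\setminus(A'\cup T)$.

A violation of (N) would need $f(u)<f(v)<f(w)$. Then $v\prec_x w$ forces
$x\in0^*$, which contradicts $v\preceq_x u$. So (N) holds. However, (R$_1$) fails
for the one-class skeleton, with $x_0=\eps$, $y=1$, $z=0$, $v_0=10^\omega$ and
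$w_0=110^\omega$.
\end{example}

\subsection{Regular Payoffs}

A payoff is \emph{$\omega$-regular} if $\Gamma$ is finite, $D=\{0,\dots,m\}$, and
each set $F_t$ is recognized by a deterministic parity automaton $\mathcal A_t$. We
use trivial automata for $F_0=\Gamma^\omega$ and $F_{m+1}=\emptyset$. In this
subsection the skeleton has one class.

We rely on two results of Casares and Ohlmann~\cite[Theorems~3.2 and~3.3]{CO26}.
Their games have colors on edges, and may have uncolored edges but no infinite
uncolored path. First, if an $\omega$-regular goal is positional over finite
solitaire games without uncolored edges, then it is positional over all games.
Second, this property is decidable in polynomial time from a deterministic parity
automaton. As here, one strategy must win from all winning states.

A finite game of theirs becomes one of ours by putting each color on a new state in
the middle of its edge. Ours become theirs by moving colors to outgoing edges. Both
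translations preserve positional strategies. By the first result, the two notions of
positionality therefore agree on $\omega$-regular goals.

Add new colors $\#_1,\dots,\#_m$. Let $W$ be the goal made of the words $\#_tu$ such
that $u\in F_t$ or $u$ contains a new color. An automaton for $W$ consists of the
automata $\mathcal A_t$, an initial state and two sinks.

\begin{lemma}\label{lem-lift}
For an $\omega$-regular payoff $f$, the following are equivalent: (i) all solitaire
games have positional optimal strategies for $f$; (ii) $W$ is positional; (iii) $f$
is positional.
\end{lemma}
\begin{proof}
Assume (i), and take a finite solitaire game for $W$ with colors on all edges. Let
$B$ be the set of states from which an edge with a new color can be reached. No edge
leaves the complement of $B$, and there we play a positional optimal strategy for
$f$. At a state with an outgoing edge of a new color we take such an edge, choosing
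one that begins a path in $W$ if possible. Elsewhere in $B$ we move closer to such a
state.

From a winning state, this strategy takes an edge, colored $\#_t$ say, that begins a
path in $W$. If the edge ends in $B$, another new color follows. Otherwise some path
from its end spells a word of $F_t$, and so does the optimal one. Thus the strategy
is winning, and (ii) follows from~\cite{CO26}.

Assume (ii). Given a game for $f$, add for all $s$ and $t\ge1$ a state colored $\#_t$
that leads to $s$. A positional winning strategy for $W$ is then optimal for $f$.
This proves (iii), which trivially implies (i).
\qed
\end{proof}

\begin{theorem}\label{thm-regular}
An $\omega$-regular payoff has positional admissible strategies in all games if and
only if it is positional and satisfies {\rm(N)} and {\rm(R$_1$)}. Given the automata
$\mathcal A_t$, this is decidable in polynomial time.
\end{theorem}
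\begin{proof}
Admissible strategies are optimal in solitaire games, so positionality is necessary
by Lemma~\ref{lem-lift}. The equivalence now follows from Theorem~\ref{thm-words}.
Positionality is decided by applying the algorithm of~\cite{CO26} to $W$.

Condition (N) fails if and only if there are values $\ell,t$, prefixes $x,y$ and
lassos $u,v,w$ such that
\begin{equation}\label{eq-test}
f(xv)\le\ell<f(xw),\qquad f(yw)\le t\le f(yv),
\end{equation}
and moreover $f(xu)\ge\ell$ and $f(yu)<t$. Here $x$ matters only through the state it
reaches in $\mathcal A_\ell\times\mathcal A_{\ell+1}$, and $y$ only through the state
it reaches in $\mathcal A_t\times\mathcal A_{t+1}$. Enumerate $\ell$, $t$ and these
reachable states. Each of $u,v,w$ must then lie in an intersection of two
deterministic parity languages. Emptiness of the intersection of a fixed number of
such languages is decidable in polynomial time, and a nonempty intersection contains
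a lasso.

Assume now that $f$ is positional and satisfies (N). We claim that (R$_1$) fails if
and only if there are $\ell,t,x,y,v,w$ satisfying~\eqref{eq-test}, and a nonempty
word $z$, such that $f(xzv)\ge\ell$, $f(yz^\omega)<t$, and $\mathcal A_t$ reaches the
same state on $y$ and on $yz$. Such data clearly violate (R$_1$). Conversely, a
violation gives a snare, with some value $t$, by the proof of
Theorem~\ref{thm-words}. In the sufficiency part of that proof, we may start the
periodic part later and replace the period by a multiple. We can thus arrange that
$\mathcal A_t$ reaches the same state on $y_0$ and on $y_0z$. Then~\eqref{eq-one}
provides the data, with $\ell=f(x_0v)$.

To search for these data, enumerate in addition the state of $\mathcal A_\ell$ after
$xz$. The word $z$ must label a nonempty path between two given states of
$\mathcal A_\ell\times\mathcal A_t$, whose second component is a rejecting cycle.
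This is a reachability question, once we record the most significant priority seen.
The lassos $v$ and $w$ must lie in intersections of three and two deterministic parity
languages, respectively. The three tests are independent, and each takes polynomial
time.
\qed
\end{proof}

\section{Conclusions and Future Work}

Snares are the only reason why a skeleton that suffices for optimal play can fail to
suffice for admissible play. For goals, and for positional strategies with
$\omega$-regular payoffs, the hypothesis on optimal play is necessary, so the
characterization is unconditional. The same is true for every payoff if strategies
must be both optimal and admissible.

Three questions remain. For admissibility alone and other payoffs, we have neither
removed the hypothesis on optimal play nor shown it to be necessary. In the fully
colored model, our conditions for payoffs with more than two values are only proved
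sufficient. Finally, we do not know whether (R$_1$) can replace all the conditions
(R$_n$) when the values are not well-ordered.

\end{document}
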